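# Sharp Score-Error Stability for Feynman–Kac Control of Discrete Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Feynman–Kac samplers steer a discrete diffusion model toward a tilted law $q\propto p^\gamma e^r$, and score error leaves a bias that additional particles cannot remove. The stability theorem of FluxLite bounds this bias by $\gamma e^{2BT}\mathfrak C_{\rm DD}\sqrt{\mathfrak L}$, where $\mathfrak L$ is the training loss and $B$ bounds the reweighting potential. Under the same hypotheses, we determine the optimal coefficient of $\sqrt{\mathfrak L}$ as $\mathfrak L\to0$, on every instance and for every deterministic proposal on the pretrained graph. Its square is a terminal coverage term plus a penalty that vanishes for one explicit proposal. For that proposal and $\gamma\le1$, we prove $\mathrm{KL}\le\gamma\|q/p\|_\infty\mathfrak L$ with the best possible constant, assuming no bound on the potential or on the relative score error. For every $\gamma>0$, one terminal weight cap gives $\mathrm{TV}\le5\max(1,\gamma)\sqrt{1+\chi^2(q\|p)}\,\varepsilon$ when $\mathfrak L\le\varepsilon^2$. Outside these regimes, we show that a loss exponentially small in the dimension can produce nearly maximal bias.

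## 1 Introduction

Reward alignment, posterior sampling and annealing all ask a pretrained diffusion model for samples from a law on which it was not trained. Feynman–Kac sequential Monte Carlo (SMC) supplies them by pairing guided dynamics with corrective weights [1–4]. The weights are derived for an exact score. With a learned score, even the infinite-particle limit is biased, sometimes severely [5, 6]. Appendix A reviews the literature.

For discrete diffusion, Ren, Chen, Rotskoff, Han and Ying [1, Theorem 4.1] control this bias by the score-entropy loss:
$$
\mathrm{TV}(\widehat q_T,q_T)\le\gamma\,e^{2BT}\,\mathfrak C_{\rm DD}\sqrt{\mathfrak L_{\rm DD}}.\tag{1.1}
$$
The potential bound $B$ typically grows with the number of tokens, and the coverage factor $\mathfrak C_{\rm DD}$ accumulates over all edges and times. The theorem also requires a uniform window for the relative score error and exact initialization. It treats only the baseline proposal.

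We therefore ask:

> *How much does a Feynman–Kac flow really amplify score error, and can the choice of proposal remove the dependence on dimension and horizon?*

Proposals that are equivalent under the exact score need not remain equivalent under a learned one. Each proposal implicitly runs the noising process at some speed $\theta$. Training takes place at speed $1$, whereas the baseline proposal has speed $\gamma$. We compute the cost of this mismatch exactly.

### 1.1 Contributions

- **The optimal constant.** Theorem 4.1 replaces the coefficient in (1.1) by the exact condition number, at the cost of an explicit term linear in the loss. The condition number never exceeds the coefficient in (1.1). Section 5 gives a $d$-dimensional example in which it is $O(1)$ while that coefficient is $e^{\Omega(\sqrt d)}$.
- **Bounds from terminal coverage alone.** Theorem 4.2 dispenses with $B$, the ratio window and intermediate-time coverage. At unit speed, its bounds depend on the instance only through $\gamma$ and the terminal density ratio.
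- **Lower bounds.** Theorem 4.3 shows that unit speed is locally optimal among all samplers, including the constant. An uncapped flow of constant speed is stable uniformly in the dimension if and only if $\theta=1$ and $\gamma\le1$.

**Table 1.** Population bias bounds, in the notation of Sections 2–4.

| Flow | Needs $B$ and a window | Bound |
|---|---|---|
| $\theta\equiv\gamma$, from [1] | yes | $\mathrm{TV}\le\gamma e^{2BT}\mathfrak C_{\rm DD}\sqrt{\mathfrak L}$ |
| any $\theta$ and $\gamma$ | yes | $\mathrm{TV}\le\mathfrak K_\theta\sqrt{\mathfrak L}+O(\mathfrak L)$, with $\mathfrak K_\theta$ optimal |
| $\theta\equiv\gamma\le1$ | no | $\mathrm{KL}\le\gamma e^{(1-\gamma)\Lambda}H_\infty\mathfrak L$ |
| $\theta\equiv1$, $\gamma\le1$ | no | $\mathrm{KL}\le\gamma H_\infty\mathfrak L$ |
| $\theta\equiv1$, any $\gamma$, capped | no | $\mathrm{TV}\le5\max(1,\gamma)H_2\,\varepsilon$ if $\mathfrak L\le\varepsilon^2$ |

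## 2 Preliminaries

### 2.1 Discrete diffusion and tilted paths

Let $\mathcal X$ be finite with $|\mathcal X|\ge2$. Time runs from noise at $t=0$ to data at $t=T$. For $x\ne y$, let $a_t(x,y):=Q^\to_{T-t}(x,y)$ be the known noising rate from $y$ to $x$, assumed bounded and measurable. Sums over pairs of states exclude the diagonal.

As in [1, Proposition 2.1], the reverse marginals $p_t$ are positive. This holds whenever the data law $p_T$ is positive. Define
$$
s_t(x,y):=\frac{p_t(y)}{p_t(x)},\qquad Q_t^\leftarrow(y,x):=a_t(x,y)s_t(x,y),\qquad \nu_t(x,y):=a_t(x,y)p_t(y).
$$
With the exit rates $\lambda_t^\to(x):=\sum_za_t(z,x)$ and $\lambda_t^\leftarrow(x):=\sum_yQ_t^\leftarrow(y,x)$, the master equation reads
$$
\partial_tp_t(x)=\sum_z\nu_t(z,x)-\sum_y\nu_t(x,y)=p_t(x)\,(\lambda_t^\to-\lambda_t^\leftarrow)(x).\tag{2.1}
$$

Fix $\gamma>0$ and a reward $r_t$ that is Lipschitz in $t$. Set $\rho_t:=p_t^\gamma e^{r_t}$, $Z_t:=\sum_x\rho_t(x)$, $q_t:=\rho_t/Z_t$ and $h_t:=q_t/p_t$. We write $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm and put
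$$
H_\infty:=\max_xh_T(x),\qquad H_2:=\|h_T\|_{p_T}=\sqrt{1+\chi^2(q_T\|p_T)},\qquad\Lambda:=\int_0^T\max_x\lambda_t^\to(x)\,dt .
$$

### 2.2 Learned models

A *model* consists of a positive initial law $\widehat p_0$ and a positive, bounded, measurable estimate $\widehat s$ of $s$. A hat on a rate or potential means that $\widehat s$ replaces $s$. Let $u_t:=\widehat s_t/s_t$, $u_{\rm in}:=\widehat p_0/p_0$ and $\ell(u):=u-1-\log u$. The loss, assumed finite, is
$$
\mathfrak L:=\mathrm{KL}(p_0\|\widehat p_0)+\mathfrak L_{\rm DD},\qquad\mathfrak L_{\rm DD}:=\int_0^T\sum_{x,y}\nu_t(x,y)\,\ell(u_t(x,y))\,dt .
$$
In the setting of [1], $\widehat p_0=p_0$, so $\mathfrak L$ is the score-entropy loss $\mathfrak L_{\rm DD}$ [7].

## 3 Methodology

### 3.1 Proposals as noising speeds

A *speed* is a bounded measurable function $\theta_t(x,y)\ge0$. Put $\lambda_t^\theta(y):=\sum_x\theta_t(x,y)a_t(x,y)$, and define proposal rates and a potential by
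$$
\begin{aligned}
Q_t^\theta(y,x)&:=\theta_t(x,y)\,a_t(x,y)\,s_t(x,y)^\gamma e^{r_t(y)-r_t(x)},\\
G_t^\theta(x)&:=\dot r_t(x)+\gamma(\lambda_t^\to-\lambda_t^\leftarrow)(x)+\sum_yQ_t^\theta(y,x)-\lambda_t^\theta(x).
\end{aligned}
$$
Let $\mathbf A_t$ be the matrix with off-diagonal entries $Q_t^\theta(y,x)$ and column sums $G_t^\theta(x)$. Its diagonal is $\dot r_t+\gamma(\lambda_t^\to-\lambda_t^\leftarrow)-\lambda_t^\theta$. The flux identity
$$
q_t(x)Q_t^\theta(y,x)=\theta_t(x,y)a_t(x,y)q_t(y)=\theta_t(x,y)\nu_t(x,y)h_t(y)\tag{3.1}
$$
and (2.1) give $\partial_t\rho_t=\mathbf A_t\rho_t$. Thus every speed reproduces $q_t$ when the score is exact.

The implemented population flow is
$$
\partial_t\widehat\rho_t=\widehat{\mathbf A}_t\widehat\rho_t,\qquad\widehat\rho_0=\widehat p_0^{\,\gamma}e^{r_0},\qquad\widehat q_t^{\,\theta}:=\widehat\rho_t\Big/\sum_x\widehat\rho_t(x).
$$
This parametrizes the equivalence class of [1, Proposition 3.1] on the pretrained graph. Two speeds matter most:

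- **Baseline, $\theta\equiv\gamma$.** This is the corrector of [2], and $\widehat q_T^{\,\gamma}$ is exactly the law in (1.1).
- **Unit speed, $\theta\equiv1$.** These rates form the target-aligned anchor basis of [1]. They require the same score evaluations as the baseline.

We measure the departure from unit speed by
$$
\Theta:=\int_0^T\vartheta(t)\,dt,\qquad\vartheta(t):=\max_y\sum_xa_t(x,y)\,(\theta_t(x,y)-1)^2 .
$$
For a constant speed, $\Theta=(\theta-1)^2\Lambda$.

### 3.2 Path weights and a terminal cap

Let $\mathbb P$ and $\widehat{\mathbb P}$ be the path laws of the exact and learned *untilted* reverse chains, and let $R:=d\widehat{\mathbb P}/d\mathbb P$. Expectations $\mathbb E$ and norms of path functionals refer to $\mathbb P$. Products below run over the jumps $x\to y$ of a path $X$, each evaluated at its jump time. Define
$$
\begin{aligned}
D&:=\prod\theta_t(x,y)\;e^{\int_0^T(\lambda_t^\to-\lambda_t^\theta)(X_t)dt},& W&:=h_T(X_T)\,D,\\
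\widehat\pi&:=\widehat p_0(X_0)\prod\widehat s_t(x,y)\;e^{\int_0^T(\lambda_t^\to-\widehat\lambda_t^\leftarrow)(X_t)dt},& w&:=\widehat\pi^{\,\gamma-1}e^{r_T(X_T)}D .
\end{aligned}
$$
Here $\widehat\pi$ is the pathwise likelihood estimate of [4]. The weight $w$ is computable from quantities already evaluated along a particle's trajectory.

Given a cap $\bar w>0$, multiply each terminal particle weight by $\min(1,\bar w/w)$. Denote the resulting normalized population law by $\widehat q_T^{\,\theta,\bar w}$.

**Proposition 3.1 (Path representation).**

(a) $\mathbb E\,\ell(R)=\mathfrak L$. If the model is the exact model of another data law $p'$, then $\mathfrak L=\mathrm{KL}(p_T\|p')$.

(b) $W\mathbb P$ is a probability measure with terminal marginal $q_T$. The laws $\widehat q_T^{\,\theta}$ and $\widehat q_T^{\,\theta,\bar w}$ are the normalized terminal marginals of $WR^\gamma\,\mathbb P$ and $F\,\mathbb P$, respectively, where
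$$
F:=\min(WR^\gamma,\tau R),\qquad\tau:=\bar w/Z_T .
$$
Moreover, $w=Z_TWR^{\gamma-1}$.

(c) $\|W\|_2\le H_2e^{\Theta/2}$. For constant $\theta\le1$, also $\|W\|_\infty\le H_\infty e^{(1-\theta)\Lambda}$.

The proof is in Appendix B. By (b), for a fixed speed the bias does not depend on the reward schedule before time $T$, although $B$ and $\mathfrak C_{\rm DD}$ both do.

## 4 Theoretical Analysis

We first work under the hypotheses of [1], then remove them, and finally give lower bounds. All proofs are in Appendix C.

**Assumption 4.1.** For all $t$, $\|G_t^\theta\|_\infty\le B$ and $\|\widehat G_t^\theta\|_\infty\le B$. The ratios $u_{\rm in}$ and, on edges with $a_t>0$, $u_t$ lie in a window $[\underline\kappa,\overline\kappa]\subset(0,\infty)$ containing $1$.

For $\theta\equiv\gamma$ and $\widehat p_0=p_0$, this is the setting in which [1] proves (1.1), with
$$
\mathfrak C_{\rm DD}^2:=\int_0^T\sum_{x,y}\nu_t(x,y)\big(C_\gamma h_t(y)+C_1h_t(x)\big)^2dt,\qquad C_\beta:=\sup_{u\in[\underline\kappa,\overline\kappa]}\frac{|u^\beta-1|}{\sqrt{\ell(u)}} .
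$$
The quotient is extended continuously by $\sqrt2\,\beta$ at $u=1$.

**The exact condition number.** For $S\subseteq\mathcal X$, let $\varphi_S:=\mathbf 1_S-q_T(S)$. Noise the signed measure $\varphi_Sq_T$ at speed $\theta$:
$$
-\partial_tm_t(x)=\sum_y\theta_t(x,y)a_t(x,y)m_t(y)-\lambda_t^\theta(x)m_t(x),\qquad m_T=\varphi_Sq_T.\tag{4.1}
$$
With $k_t^S:=m_t/p_t$, define the terminal coverage and the mismatch penalty by
$$
\sigma_S:=\|h_T\varphi_S\|_{p_T},\qquad I_S:=\int_0^T\sum_{x,y}\nu_t(x,y)\,(\theta_t(x,y)-1)^2\,k_t^S(y)^2\,dt .
$$
Let $\sigma:=\max_S\sigma_S\le H_2$, and set
$$
\mathfrak K_\theta:=\gamma\max_S\sqrt{2(\sigma_S^2+I_S)},\qquad\mathfrak K^\circ_\theta:=\gamma\max_S\sqrt{2\big(\sigma_S^2+I_S-\|k_0^S\|_{p_0}^2\big)} .
$$
The remainder term involves $H_*:=(1+\gamma+\|\theta\|_\infty)\max_{t,x}h_t(x)$ and $\Lambda_*:=\int_0^T\lambda_*(t)\,dt$, where
$$
\lambda_*(t):=\max_x\Big[\sum_yQ_t^\theta(y,x)+\lambda_t^\theta(x)+\gamma\lambda_t^\leftarrow(x)\Big].
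$$

**Theorem 4.1 (Optimal population stability).** Let $\gamma>0$, let $\theta$ be any speed, and suppose Assumption 4.1 holds.

(a) There is a constant $C$, depending only on $\gamma$ and the window, such that
$$
\mathrm{TV}(\widehat q_T^{\,\theta},q_T)\le\mathfrak K_\theta\sqrt{\mathfrak L}+Ce^{4BT}(1+\Lambda_*)H_*\,\mathfrak L .
$$
If $\widehat p_0=p_0$, then $\mathfrak K_\theta^\circ$ may replace $\mathfrak K_\theta$.

(b) Both coefficients are optimal on every instance. There are models with $\mathfrak L\to0$ and $\mathrm{TV}/\sqrt{\mathfrak L}\to\mathfrak K_\theta$. If $\mathfrak K^\circ_\theta>0$, there are exactly initialized models for which the limit is $\mathfrak K_\theta^\circ$.

(c) For every speed,
$$
\sqrt2\,\gamma\sigma=\mathfrak K_1\le\mathfrak K_\theta\le\sqrt2\,\gamma\sigma\,e^{\Theta/2}.
$$
For the baseline flow,
$$
\mathfrak K_\gamma^\circ\le\min\Big\{\gamma e^{2BT}\mathfrak C_{\rm DD},\ \sqrt2\,\gamma H_2\,e^{(\gamma-1)^2\Lambda/2}\Big\}.
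$$

**Stability without a potential bound or a ratio window.** The next result does not use Assumption 4.1.

**Theorem 4.2 (Global stability).** For every model and every speed, the following hold.

(a) If $\gamma\le1$ and $\|W\|_\infty<\infty$, then
$$
\mathrm{KL}(q_T\|\widehat q_T^{\,\theta})\le\gamma\|W\|_\infty\mathfrak L,\qquad\mathrm{TV}(\widehat q_T^{\,\theta},q_T)\le\gamma\|W\|_2\sqrt{2\mathfrak L}+\gamma\|W\|_\infty\mathfrak L .
$$

(b) If $\gamma>1$ and $\tau=\bar w/Z_T\ge\|W\|_\infty$, then $\mathrm{KL}(q_T\|\widehat q_T^{\,\theta,\bar w})\le\gamma^2\tau\,\mathfrak L$.

(c) Let $\gamma>0$, $\theta>0$ and $b:=\max(1,\gamma)$. Suppose $\mathfrak L\le\varepsilon^2$, where $\varepsilon>0$ and $8b^2\varepsilon^2<1$. For the cap $\bar w:=\inf\{v:\widehat{\mathbb P}(w>v)\le8b^2\varepsilon^2\}$,
$$
\mathrm{TV}(\widehat q_T^{\,\theta,\bar w},q_T)\le5\,b\,H_2\,e^{\Theta/2}\,\varepsilon .
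$$

At unit speed, $\|W\|_\infty=H_\infty$, $\|W\|_2=H_2$ and $\Theta=0$.

The cap in (c) is a quantile under the pretrained sampler. Defining it requires an upper bound on the loss, but neither $Z_T$ nor any coverage constant.

**Limits of stability.** A *sampler* is any map from models to laws on $\mathcal X$, possibly depending on $a$, $\gamma$ and $r$. It is *exact* if it maps the exact model of every positive data law $p'$ to the law proportional to $(p')^\gamma e^{r_T}$. All the uncapped flows above are exact.

The *flat cube* is the instance on $\{\pm1\}^d$ with uniform data, $r\equiv0$ and unit-rate coordinate flips. It has $h_t\equiv1$, and $G^\theta_t\equiv0$ for constant $\theta$.

**Theorem 4.3 (Lower bounds).**

(a) On every instance there are data laws $p^\pm_\delta\to p_T$ as $\delta\to0$, with tilts $q^\pm_\delta$, for which the following holds. The exact model of $p_T$ has loss $\mathfrak L^\pm_\delta\to0$ relative to $p^\pm_\delta$, and the output $\widehat q$ of any sampler on this model satisfies, uniformly over samplers,
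$$
\max_\pm\frac{\mathrm{TV}(\widehat q,q_\delta^\pm)}{\sqrt{\mathfrak L_\delta^\pm}}\ge\sqrt2\,\gamma\sigma-o(1).
$$
Furthermore, $\sigma\ge\frac12(1-\max_xq_T(x))H_2$.

(b) On every instance, the supremum of $\mathrm{KL}(q_T\|\widehat q)/\mathfrak L$ over models is at least $\gamma H_\infty$ for every exact sampler.

For (c) and (d), fix $T>0$, $\zeta\in(0,1)$ and $0<\underline\kappa<1<\overline\kappa$.

(c) Let $\theta$ be constant, with $\theta\ne1$ or $\gamma>1$. For some $c>0$ and all large $d$, the flat cube has an exactly initialized model with $u_t\in[\underline\kappa,\overline\kappa]$,
$$
\mathfrak L\le e^{-cd}\qquad\text{and}\qquad\mathrm{TV}(\widehat q_T^{\,\theta},q_T)\ge1-\zeta .
$$

(d) Let $\gamma>1$. For some $c>0$ and all large $d$, the flat cube has a model with $u_t\in[\underline\kappa,\overline\kappa]$ and $\mathfrak L\le e^{-cd}$ on which *every* exact sampler has total variation error at least $1-\zeta$.

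Part (a) matches $\mathfrak K_1$. It also matches the unit-speed case of Theorem 4.2(c) up to a universal factor when $\gamma\ge1$ and $\max q_T\le1/2$. Part (b) matches the unit-speed KL bound of Theorem 4.2(a). By (d), dimension-free stability for $\gamma>1$ requires giving up exactness, which is what the cap does.

## 5 Examples

### 5.1 Mild annealing of a product law

On $\{\pm1\}^d$ with unit-rate flips, let the data coordinates be independent and equal to $+1$ with probability $2/3$. Fix $T$, and take $r\equiv0$ and $\theta\equiv\gamma=1+d^{-1/2}$.

At the all-minus state, $G_T^\gamma=\gamma d(2^\gamma-2)\ge\sqrt d$. Also $\mathfrak C_{\rm DD}^2\ge2\int_0^T\sum\nu_t(x,y)h_t(y)^2dt\ge2dT$. The coefficient in (1.1) is therefore at least $\sqrt{2dT}\,e^{2T\sqrt d}$.

On the other hand, $\Theta=T$. The one-coordinate $\chi^2$ divergence is $O((\gamma-1)^2)$, so $H_2^2=(1+O(1/d))^d=O(1)$. Hence $\mathfrak K_\gamma=O(1)$ for the same flow. After capping, its bias is $O(\varepsilon)$ uniformly in $d$.

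### 5.2 Choice of speed on the flat cube

Fix $\gamma<1$. By Theorem 4.3(c), there is a model of loss at most $e^{-cd}$ for which the baseline flow has total variation error at least $0.99$. Given the same model, the unit-speed flow has KL error at most $\gamma e^{-cd}$, by Theorem 4.2(a).

## 6 Discussion and Conclusion

Proposal control affects bias as well as weight variance. To first order, its worst-case effect is the penalty $I_S$, which vanishes at unit speed. This suggests adding a penalty on $\Theta$ to the variance objective of [1]. The results here concern population flows in continuous time. Finite-particle error, estimation of the quantile, and controls fitted on the running particle cloud remain to be analyzed.

## References

1. Y. Ren, H. Chen, G. M. Rotskoff, J. Han, L. Ying. FluxLite: Inference-time proposal control for discrete diffusion models. arXiv:2609.35947, 2026.
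2. M. Hasan et al. Discrete Feynman–Kac correctors. arXiv:2601.10403, 2026.
3. M. Skreta et al. Feynman–Kac correctors in diffusion: Annealing, guidance, and product of experts. arXiv:2503.02819, 2025.
4. J. He, J. M. Hernández-Lobato, Y. Du, F. Vargas. RNE: Plug-and-play diffusion inference-time control and energy-based training. arXiv:2506.05668, 2025.
5. D. Soiffer, C. Squires, Y. Guan, J. Hartford, P. Ravikumar. Catastrophic compositional generation: Why vanilla diffusion models fail to extrapolate. arXiv:2606.23920, 2026.
6. Z. Wen, L. Grenioux, W. E, J. Han. Error-corrected inference-time scaling for imperfect diffusion models. arXiv:2610.01933, 2026.
7. A. Lou, C. Meng, S. Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. ICML, 2024.
8. Y. Ren, H. Chen, G. M. Rotskoff, L. Ying. How discrete and continuous diffusion meet. ICLR, 2025.
9. P. Del Moral, A. Doucet, A. Jasra. Sequential Monte Carlo samplers. *J. R. Stat. Soc. B*, 2006.
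10. S. Strasman, G. V. Cardoso, S. Le Corff, V. Lemaire, A. Ocello. Theoretical guarantees for SMC-guided diffusion sampling. arXiv:2607.04780, 2026.
11. K. Kan et al. Vocabulary-size-independent convergence of discrete diffusion models: Adjoint equations induce the right space. arXiv:2605.17232, 2026.
12. M. Arnaudon, P. Del Moral. A duality formula and a particle Gibbs sampler for continuous time Feynman–Kac measures on path spaces. arXiv:1805.05044, 2018.
13. B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems*, 2020.
14. L. Wu, B. Trippe, C. Naesseth, D. Blei, J. Cunningham. Practical and asymptotically exact conditional sampling in diffusion models. NeurIPS, 2023.
15. R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.
16. E. Ionides. Truncated importance sampling. *J. Comput. Graph. Statist.*, 2008.
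17. G. Lugosi, S. Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. *Ann. Statist.*, 2021.

## A Related Work

**Closest work.** The direct predecessor is [1], whose setting, operator-error loss and Duhamel argument we reuse. Strasman et al. [10] bound both bias and particle error for reward-tilted continuous diffusion, assuming a dissipative learned score and bounded potentials. Their targets correspond to $\gamma=1$. Soiffer et al. [5] show that score error can dominate in compositional generation. Wen et al. [6] correct model error using an energy-based model and a reference energy, neither of which is available here.

**Reward tilting.** For $\gamma=1$, SMC is known to target the tilt of the learned law [4, 14]. The problem then becomes one of posterior stability under a change of prior [13]. In this case the KL bound of Theorem 4.2(a) follows from a standard comparison of Holley–Stroock type [15], and we claim no novelty for it. For $\gamma\ne1$, the output is generally not a tilt of the learned terminal law.

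**Borrowed tools.** The freedom to choose an auxiliary backward process comes from SMC samplers [9]. The path weights in Proposition 3.1 are a jump-process form of those in [4], and unit speed is the discrete analogue of the target-score dynamics of [3]. The identification of score entropy with path-space KL is standard [7, 8]. Perturbation formulas for Feynman–Kac semigroups appear in [12], and adjoint equations are used for untilted discrete diffusion in [11]. Weight truncation is due to [16], and our choice of quantile follows the trimmed-mean principle [17]. Theorem 4.3(a) is a two-point argument in the manner of Le Cam.

## B Proof of Proposition 3.1

**Path densities.** We take densities with respect to counting measure on finite state sequences times Lebesgue measure on ordered jump times. Let
$$
N:=\prod a_t(x,y)\;e^{-\int_0^T\lambda_t^\to(X_t)dt}.
$$
Given $X_T$, this is the density of the noising chain run from $T$ down to $0$. Likewise, $DN$ is the density of the chain with rates $\theta a$.

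Telescoping $\log p_t(X_t)$ along a path and using (2.1) gives
$$
p_T(X_T)=p_0(X_0)\prod s_t(x,y)\;e^{\int_0^T(\lambda_t^\to-\lambda_t^\leftarrow)(X_t)dt}.
$$
Hence $\mathbb P$ has density $p_T(X_T)N$. By definition, $\widehat{\mathbb P}$ has density $\widehat\pi N$. Therefore $R=\widehat\pi/p_T(X_T)$ and $\mathbb ER=1$.

**Part (a).** We have
$$
\log R=\log u_{\rm in}(X_0)+\sum_{\rm jumps}\log u_t(x,y)-\int_0^T\sum_yQ_t^\leftarrow(y,X_t)\,(u_t(X_t,y)-1)\,dt .
$$
Under $\mathbb P$, jumps $x\to y$ have mean intensity $\nu_t(x,y)$. All terms are integrable because $|\log u|\le\ell(u)+|u-1|$. Thus $\mathbb E\ell(R)=-\mathbb E\log R=\mathfrak L$. For the exact model of $p'$, the same telescoping gives $\widehat\pi=p'(X_T)$, so $\mathfrak L=\mathrm{KL}(p_T\|p')$.

**Part (b).** The density of $W\mathbb P$ is $q_T(X_T)DN$, which proves the first claim. By the Feynman–Kac formula, $\widehat\rho_T$ is the terminal marginal of the measure with density
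$$
\widehat\rho_0(X_0)\prod\widehat Q_t^\theta(y,x)\;e^{\int_0^T\widehat{\mathbf A}_t(X_t,X_t)dt}=\widehat\pi^{\,\gamma}e^{r_T(X_T)}DN ,
$$
where the reward terms have telescoped. This measure equals both $w\widehat{\mathbb P}$ and $Z_TWR^\gamma\mathbb P$. Capping replaces it by $\min(w,\bar w)\widehat{\mathbb P}=Z_TF\,\mathbb P$.

**Part (c).** Since
$$
2\lambda_t^\theta(y)-\lambda_t^\to(y)=\lambda_t^{\theta^2}(y)-\sum_xa_t(x,y)(\theta_t(x,y)-1)^2,
$$
the function $D^2N$ is at most $e^\Theta$ times the density of the chain with rates $\theta^2a$. Hence $\mathbb E[D^2\mid X_T]\le e^\Theta$. For constant $\theta\le1$, the definition of $D$ gives $D\le e^{(1-\theta)\Lambda}$. $\square$

## C Proofs for Section 4

### C.1 Elementary estimates

**Lemma C.1.** Let $\pi$ be a probability measure, and let $\mu$ be a nonnegative measure of mass $z\in(0,\infty)$.

(a) $\mathrm{TV}(\mu/z,\pi)\le\max\{\|(\mu-\pi)_+\|_1,\|(\pi-\mu)_+\|_1\}$.

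(b) If $\mu=f\pi$ with $f>0$, then $\mathrm{KL}(\pi\|\mu/z)\le\pi(\ell(f))$.

(c) For $u>0$, both $(1-u)_+$ and $(\log u)_+$ are at most $\sqrt{2\ell(u)}$.

(d) For $0<\beta\le1$, $\ell(u^\beta)\le\beta\ell(u)$. For $\beta\ge1$, $\ell(u^\beta)\le\beta^2\max(1,u^{\beta-1})\,\ell(u)$.

*Proof.* For (a), use $(\mu/z-\pi)_+\le(\mu-\pi)_+$ if $z\ge1$, and $(\pi-\mu/z)_+\le(\pi-\mu)_+$ if $z\le1$. For (b), the divergence equals $\log z-\pi(\log f)$, and $\log z\le z-1$. Part (c) follows from $\ell''\ge1$ on $(0,1]$ and from $e^x\ge1+x+x^2/2$ for $x\ge0$. The first claim in (d) follows from $u^\beta-1\le\beta(u-1)$. The second follows from $\ell(e^x)=x^2\int_0^1(1-\xi)e^{\xi x}d\xi$. $\square$

### C.2 Proof of Theorem 4.1

**Energy identity.** Fix $S$, write $k=k^S$, and define
$$
\psi_t(x,y):=\theta_t(x,y)k_t(y)-k_t(x).
$$
Equations (2.1) and (4.1) give, with time and edge arguments suppressed,
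$$
\begin{aligned}
\frac d{dt}\|k_t\|_{p_t}^2&=\sum_x\big(2k\,\partial_tm-k^2\partial_tp\big)(x)\\
&=\sum_{x,y}\nu\,\big[2\theta k(y)^2-2\theta k(x)k(y)-k(y)^2+k(x)^2\big]\\
&=\sum_{x,y}\nu\,\big[\psi^2-(\theta-1)^2k(y)^2\big].
\end{aligned}\tag{C.1}
$$
Regard $\Psi_S:=(k_0,\psi)$ as an element of $\mathcal H:=L^2(p_0)\oplus L^2(\nu_t\,dt)$. Integrating (C.1) yields $\|\Psi_S\|_{\mathcal H}^2=\sigma_S^2+I_S$. Consequently,
$$
\mathfrak K_\theta=\sqrt2\,\gamma\max_S\|\Psi_S\|_{\mathcal H},\qquad\mathfrak K_\theta^\circ=\sqrt2\,\gamma\max_S\|\psi\|_{L^2(\nu_tdt)}.\tag{C.2}
$$

**Propagators.** For $t\le t'$, let $\Phi_{t',t}$ and $\widehat\Phi_{t',t}$ be the evolution matrices of $\mathbf A$ and $\widehat{\mathbf A}$. Their entries are nonnegative. Set
$$
U_{t,t'}:=\frac{Z_t}{Z_{t'}}\Phi_{t',t}^\top,\qquad\widehat U_{t,t'}:=\frac{Z_t}{Z_{t'}}\widehat\Phi_{t',t}^\top .
$$
The column sums of $\mathbf A_t$ and $\widehat{\mathbf A}_t$ are at most $B$, and $|\partial_t\log Z_t|=|q_t(G^\theta_t)|\le B$. Thus $U_{t,t'}\mathbf 1$ and $\widehat U_{t,t'}\mathbf 1$ are at most $e^{2B(t'-t)}$.

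Since $\Phi_{t',t}\rho_t=\rho_{t'}$, we have $q_t(U_{t,t'}g)=q_{t'}(g)$. Together with the pointwise inequality $(Ug)^2\le U\mathbf 1\cdot U(g^2)$, this gives
$$
\|U_{t,t'}g\|_{q_t}\le e^{B(t'-t)}\|g\|_{q_{t'}}.\tag{C.3}
$$

**Operator perturbation.** Let $v(u):=\operatorname{sgn}(u-1)\sqrt{2\ell(u)}$, so that $v(u)=u-1+O((u-1)^2)$ near $1$. By Taylor expansion and compactness, there is a constant $c=c(\gamma,\underline\kappa,\overline\kappa)$ such that, on the window,
$$
|u^\beta-1|\le c\sqrt{\ell(u)},\qquad|u^\beta-1-\beta v(u)|\le c\,\ell(u),\qquad\beta\in\{1,\gamma\}.\tag{C.4}
$$
The operator $\Delta_t:=(\widehat{\mathbf A}_t-\mathbf A_t)^\top$ acts by
$$
\Delta_tg(x)=\sum_y\big[Q_t^\theta(y,x)(u_t(x,y)^\gamma-1)g(y)-\gamma Q_t^\leftarrow(y,x)(u_t(x,y)-1)g(x)\big].
$$
Define
$$
\mathcal E(t):=\sum_{x,y}q_t(x)(Q_t^\theta+\gamma Q_t^\leftarrow)(y,x)\,\ell(u_t(x,y)),\qquad\mathcal E_{\rm in}:=q_0(\ell(u_{\rm in})).
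$$
By (3.1), $\mathcal E_{\rm in}+\int_0^T\mathcal E(t)\,dt\le H_*\mathfrak L$. With $\eta(t):=c\sqrt{\lambda_*(t)\mathcal E(t)}$, Cauchy–Schwarz and (C.4) give
$$
\|\Delta_tg\|_{q_t}\le\eta(t)\|g\|_\infty,\qquad|q_t(\Delta_tg)|\le\eta(t)\|g\|_{q_t}.\tag{C.5}
$$
For the first bound, Cauchy–Schwarz is applied to the sum over $y$ at fixed $x$. For the second, it is applied to the sum over pairs, using $\sum_xq_t(x)Q_t^\theta(y,x)=\lambda_t^\theta(y)q_t(y)$. A further application, in time, gives
$$
\eta:=c\sqrt{\mathcal E_{\rm in}}+\int_0^T\eta(t)\,dt\le c\sqrt{(1+\Lambda_*)H_*\mathfrak L}.
$$

**Duhamel expansion.** For $\|f\|_\infty\le1$, put $g_t:=U_{t,T}f$ and $\widehat g_t:=\widehat U_{t,T}f$. Both are bounded in absolute value by $e^{2B(T-t)}$. Duhamel's formula reads
$$
\widehat g_t-g_t=\int_t^TU_{t,t'}\Delta_{t'}\widehat g_{t'}\,dt'.
$$
By (C.3) and (C.5), $\|\widehat g_t-g_t\|_{q_t}\le e^{2BT}\eta$.

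Let $\mu:=\widehat\rho_T/Z_T$, so that $\mu(f)=q_0(u_{\rm in}^\gamma\widehat g_0)$. Integrating Duhamel's formula at $t=0$ against $q_0$ gives $\mu(f)-q_T(f)=J[\widehat g]$, where
$$
J[g]:=q_0\big((u_{\rm in}^\gamma-1)g_0\big)+\int_0^Tq_t(\Delta_tg_t)\,dt .
$$
This functional is linear, and (C.4)–(C.5) give $|J[g]|\le\eta\sup_t\|g_t\|_{q_t}$ for any family $g$. Therefore
$$
\|\mu-q_T\|_1\le e^{2BT}\eta,\qquad|\mu(f)-q_T(f)-J[g]|\le e^{2BT}\eta^2.\tag{C.6}
$$

**The linear term.** Take $f=\varphi_S$. Differentiating $q_tg_t=\rho_t\,(\Phi_{T,t}^\top f)/Z_T$ and using (3.1) shows that this product solves (4.1). Hence $k_t=h_tg_t$, and in particular $|k_t|\le e^{2BT}h_t$. By (3.1),
$$
J[g]=p_0\big(k_0(u_{\rm in}^\gamma-1)\big)+\int_0^T\sum_{x,y}\nu\,\big[\theta k(y)(u^\gamma-1)-\gamma k(x)(u-1)\big]dt .
$$
Let $\mathbf v:=(v(u_{\rm in}),v(u))\in\mathcal H$, so that $\|\mathbf v\|_{\mathcal H}^2=2\mathfrak L$. The second inequality in (C.4) yields
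$$
|J[g]-\gamma\langle\Psi_S,\mathbf v\rangle_{\mathcal H}|\le c\,e^{2BT}H_*\mathfrak L .
$$

**Normalization and part (a).** We have $q_T(\varphi_S)=0$ and $\mu(\varphi_S)=\mu(\mathbf 1)\,\widehat q_T^{\,\theta}(\varphi_S)$. By Lemma C.1(a) and (C.6),
$$
|\widehat q_T^{\,\theta}(\varphi_S)-\mu(\varphi_S)|\le|1-\mu(\mathbf 1)|\;\mathrm{TV}(\widehat q_T^{\,\theta},q_T)\le e^{4BT}\eta^2 .
$$
Adding the three errors gives
$$
\big|\widehat q_T^{\,\theta}(S)-q_T(S)-\gamma\langle\Psi_S,\mathbf v\rangle_{\mathcal H}\big|\le(2c^2+c)\,e^{4BT}(1+\Lambda_*)H_*\mathfrak L.\tag{C.7}
$$
Now apply Cauchy–Schwarz, maximize over $S$, and use (C.2). Under exact initialization the first component of $\mathbf v$ vanishes, which gives $\mathfrak K_\theta^\circ$.

**Part (b).** Choose a maximizing set $S$ in (C.2), and set $u_{\rm in}=1+\delta k_0$ and $u=1+\delta\psi$. Equation (4.1) conserves mass, so $p_0(k_0)=0$. Since $k$ and $\psi$ are bounded, this defines a model for small $\delta>0$, and Assumption 4.1 holds with constants independent of $\delta$. We have
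$$
\mathfrak L=\tfrac12\delta^2\|\Psi_S\|^2_{\mathcal H}+O(\delta^3),\qquad\langle\Psi_S,\mathbf v\rangle_{\mathcal H}=\delta\|\Psi_S\|^2_{\mathcal H}+O(\delta^2).
$$
By (C.7) and part (a), $\mathrm{TV}/\sqrt{\mathfrak L}\to\mathfrak K_\theta$. For $\mathfrak K^\circ_\theta$, use its maximizing set and $u_{\rm in}=1$.

**Part (c).** We have $I_S\ge0$, with equality at unit speed. For the upper bound, define
$$
Y(t):=\sigma_S^2+\int_t^T\sum_{x,y}\nu\,(\theta-1)^2k(y)^2\,dt'.
$$
By (C.1), $\|k_t\|_{p_t}^2\le Y(t)$. Since $\nu_t(x,y)=a_t(x,y)p_t(y)$, we get $-Y'\le\vartheta\,\|k_t\|^2_{p_t}\le\vartheta Y$. Grönwall's inequality gives $\sigma_S^2+I_S=Y(0)\le e^\Theta\sigma_S^2$.

Finally, let $\theta\equiv\gamma$. The bounds $|k_t|\le e^{2BT}h_t$ and $C_\beta\ge\sqrt2\beta$ imply
$$
\sqrt2\,|\psi_t(x,y)|\le e^{2BT}\big(C_\gamma h_t(y)+C_1h_t(x)\big).
$$
By (C.2), $\mathfrak K_\gamma^\circ\le\gamma e^{2BT}\mathfrak C_{\rm DD}$. $\square$

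### C.3 Proof of Theorem 4.2

By Proposition 3.1(b) and data processing, it suffices to compare the path measures.

**Part (a).** Lemma C.1(b,d) gives
$$
\mathrm{KL}(q_T\|\widehat q_T^{\,\theta})\le\mathbb E[W\ell(R^\gamma)]\le\gamma\|W\|_\infty\mathfrak L .
$$
For $R\le1$ we have $1-R^\gamma\le-\gamma\log R=\gamma(\ell(R)+1-R)$. For $R\ge1$ we have $R^\gamma-1\le\gamma(R-1)=\gamma(\ell(R)+\log R)$. By Lemma C.1(a,c),
$$
\mathrm{TV}\le\mathbb E\big[W|R^\gamma-1|\big]\le\gamma\,\mathbb E\big[W\big(\sqrt{2\ell(R)}+\ell(R)\big)\big].
$$
Cauchy–Schwarz completes the proof.

**Part (b).** The function $F$ vanishes where $W$ does. On $\{W>0\}$, the condition $W\le\tau$ implies $F/W=R^\beta$ for some path-dependent $\beta\in[1,\gamma]$. Also $WR^{\beta-1}=F/R\le\tau$. Lemma C.1(d) gives $W\ell(F/W)\le\gamma^2\tau\,\ell(R)$, and Lemma C.1(b) concludes.

**Part (c): size of the cap.** Since $0<w<\infty$ almost surely, $\bar w\in(0,\infty)$ and
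$$
\widehat{\mathbb P}(w>\bar w)\le8b^2\varepsilon^2\le\widehat{\mathbb P}(w\ge\bar w).\tag{C.8}
$$
Let $\Omega_0:=\{|\log R|\le1/b\}$. Outside $\Omega_0$,
$$
\frac{\ell(R)}R=\int_0^{\log R}\xi e^{-\xi}d\xi\ge\frac1{b^2}\int_0^1\xi e^{-\xi}d\xi\ge\frac1{4b^2}.
$$
Hence $\widehat{\mathbb P}(\Omega_0^c)=\mathbb E[R\mathbf 1_{\Omega_0^c}]\le4b^2\varepsilon^2$. On $\Omega_0$ we have $R^{2\gamma-1}\le e^2$. Since $w/\bar w=WR^{\gamma-1}/\tau$, (C.8) and Markov's inequality give
$$
4b^2\varepsilon^2\le\widehat{\mathbb P}(\Omega_0\cap\{w\ge\bar w\})\le\tau^{-2}\,\mathbb E[W^2R^{2\gamma-1}\mathbf 1_{\Omega_0}]\le e^2\tau^{-2}\|W\|_2^2 .
$$
Thus $\tau\le e\|W\|_2/(2b\varepsilon)$.

**Part (c): excess mass.** Put $V:=\min(W,\tau)$. If $F>W$, then $R>1$ and $V<F\le VR^b$. So $F=VR^\beta$ for some $\beta\in(0,b]$, and
$$
F-W\le F-V=V\big(\beta\log R+\ell(R^\beta)\big).
$$
Both $V$ and $VR^{\beta-1}=F/R$ are at most $\tau$. By Lemma C.1(c,d), the right side is at most $bW\sqrt{2\ell(R)}+b^2\tau\ell(R)$. Therefore
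$$
\mathbb E(F-W)_+\le\sqrt2\,b\|W\|_2\,\varepsilon+b^2\tau\varepsilon^2\le(\sqrt2+e/2)\,b\|W\|_2\,\varepsilon .
$$

**Part (c): missing mass.** On $\{w\le\bar w\}$ we have $F=WR^\gamma$, so $(W-F)_+\le bW(1-R)_+$. On $\{w>\bar w\}$ we use
$$
(W-F)_+\le W\le W(1-R)_++W\sqrt R .
$$
Cauchy–Schwarz, Lemma C.1(c) and (C.8) give
$$
\mathbb E(W-F)_+\le\|W\|_2\Big(\sqrt2\,b\varepsilon+\widehat{\mathbb P}(w>\bar w)^{1/2}\Big)\le3\sqrt2\,b\|W\|_2\,\varepsilon .
$$
Both constants are below $5$. Lemma C.1(a) and Proposition 3.1(c) finish the proof. $\square$

### C.4 Proof of Theorem 4.3

**Part (a).** Choose $S$ with $\sigma_S=\sigma$, which is positive because $q_T>0$ and $|\mathcal X|\ge2$. Put $k:=h_T\varphi_S$ and $p_\delta^\pm:=(1\pm\delta k)p_T$. We have $p_T(k)=0$ and $p_T(k^2)=q_T(\varphi_Sk)=\sigma^2$. By Proposition 3.1(a) and Taylor expansion,
$$
\mathfrak L_\delta^\pm=\mathrm{KL}(p^\pm_\delta\|p_T)=\tfrac12\delta^2\sigma^2+O(\delta^3),\qquad q_\delta^\pm(S)=q_T(S)\pm\gamma\delta\sigma^2+O(\delta^2).
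$$
Any number $\widehat q(S)$ differs from one of the two values $q_\delta^\pm(S)$ by at least $\gamma\delta\sigma^2-O(\delta^2)$. This proves the first claim.

For a uniformly random subset $S$, the variance of $\varphi_S(x)$ is at least $(1-q_T(x))^2/4$. Averaging $\sigma_S^2$ over $S$ proves the second claim.

**Part (b).** Let $x_*$ maximize $h_T$. Let $p'$ give mass $\delta$ to $x_*$ and be proportional to $p_T$ elsewhere. On the exact model of $p'$, an exact sampler returns the tilt $q'$ of $p'$. As $\delta\to0$,
$$
\mathfrak L=p_T(x_*)\log\tfrac1\delta+O(1),\qquad\mathrm{KL}(q_T\|q')=\gamma\,q_T(x_*)\log\tfrac1\delta+O(1).
$$
The ratio tends to $\gamma H_\infty$.

**Part (c).** Choose a number $u$ in the window such that
$$
\omega:=\theta(u^\gamma-1)-\gamma(u-1)>0 .
$$
If $\theta\ne1$, this is possible because $\omega$ vanishes at $u=1$ with derivative $\gamma(\theta-1)\neq0$. If $\theta=1$ and $\gamma>1$, any $u\ne1$ works by strict convexity.

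Let $n:=\lfloor\alpha d\rfloor$, with $\alpha\in(0,1)$ chosen below, and let $S:=\{x:x_1=\dots=x_n=1\}$. Set $\widehat s=u$ on edges with both endpoints in $S$, and $\widehat s=1$ on all other edges. Then
$$
\mathfrak L=2^{-n}(d-n)\,T\,\ell(u).
$$
By symmetry, $\widehat\rho_t$ depends only on the first $n$ coordinates. Writing $x^{(i)}$ for $x$ with coordinate $i$ flipped, it evolves under the symmetric matrix
$$
\mathsf Hf(x)=\theta\sum_{i\le n}\big(f(x^{(i)})-f(x)\big)+(d-n)\,\omega\,\mathbf 1_S(x)f(x)
$$
on $\{\pm1\}^n$.

Let $z(t):=2^{-n}\mathbf 1^\top e^{t\mathsf H}\mathbf 1$. Then $z(0)=1$ and $z'/z=(d-n)\,\omega\,\widehat q_t^{\,\theta}(S)$. By the spectral theorem, $z$ is a nonnegative combination of exponentials, so it is log-convex. It follows that $z'(T)/z(T)\ge T^{-1}\log z(T)$.

Keeping only the constant path at $(1,\dots,1)$ gives $z(T)\ge2^{-n}e^{((d-n)\omega-n\theta)T}$. Hence
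$$
\widehat q_T^{\,\theta}(S)-q_T(S)\ge1-\frac{n\,(\theta+T^{-1}\log2)}{(d-n)\,\omega}-2^{-n}.
$$
Choose $\alpha$ so that the middle term is at most $\zeta/2$, and then take $d$ large. Any $c<\alpha\log2$ works.

**Part (d).** Choose $\alpha\in(0,1)$ so that $(1+\alpha)/(1-\alpha)$ and its reciprocal lie in the window. Define
$$
f(x):=\prod_{i=1}^d(1+\alpha x_i),\qquad M:=\frac{(1+\alpha)^\gamma+(1-\alpha)^\gamma}2>1,\qquad\delta:=M^{-d/(2\gamma)} .
$$
Use the exact model of $p':=(1-\delta+\delta f)\,p_T$. Its marginal at time $t$ has the same form, with $\alpha e^{-2(T-t)}$ in place of $\alpha$. All its local ratios therefore lie in the window. By Proposition 3.1(a), $\mathfrak L\le-\log(1-\delta)$, which is exponentially small in $d$.

An exact sampler returns $q'\propto(p')^\gamma$. For $S:=\{\delta f>1\}$, Markov's inequality gives $q_T(S)\le\delta$. Since $p_T(f^\gamma)=M^d$,
$$
q'(S^c)\le\frac{2^\gamma}{\delta^\gamma M^d}=2^\gamma M^{-d/2}.
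$$
Thus $\mathrm{TV}(q',q_T)\to1$. $\square$

### C.5 Discussion of the theorems

**Remark C.2 (The remainder).** At a fixed positive loss, Theorem 4.1(a) need not be smaller than (1.1), and the minimum of the two bounds applies. An exponentially large remainder coefficient is unavoidable in general. Indeed, on the flat cube with constant speed, $|k_t^S|\le1$ and hence $\mathfrak K_\theta=O(\sqrt d)$. The linear term therefore tends to zero in Theorem 4.3(c), while the bias stays above $1-\zeta$.

**Remark C.3 (Controlled proposals).** The upper bounds hold for each pair of model and speed, so $\theta$ may be chosen as a function of the model. They cover deterministic controls on the pretrained graph, including nonnegative combinations of the D-VCG bases of [1], provided the induced speed is bounded and the potential is implemented as $\widehat G^\theta$. This means that each edge uses the same estimated ratio in its rate and in its inflow term. Other ways of estimating the inflow define different flows, which are not covered.
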